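# How Much Randomization Does Rate-Constrained Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requirements on the rates of a classifier are often imposed by minimizing a Lagrangian in which a sigmoid replaces the indicator, while the multipliers are updated with the true rates. The feasibility guarantees of this scheme concern a mixture of many iterates, although one classifier is usually deployed. We determine exactly how well an efficient method can meet rate targets with $k$ classifiers. Suppose that the surrogate rates are within $\kappa$ of the true ones, and that the surrogate problem can be solved for all targets in a cube of half-width $L\kappa$. If the rates are continuous, a single classifier meets every target exactly. We give an algorithm that solves $k$ surrogate problems and misses the targets by at most $\kappa/(1+L+\dots+L^{k-1})$, for any number of constraints. For all integers $k,L\ge1$, we prove that every smaller positive tolerance makes the problem PPAD-complete. This holds for non-atomic data and a surrogate Lagrangian that is an isotropic quadratic. For one classifier, a barrier of the same order holds in logistic regression.

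## I. Introduction

Coverage and statistical parity prescribe how often a classifier may predict the positive label in each of several groups. These requirements are averages of indicators and have no useful sample gradients. Chamon, Paternain, Calvo-Fullana, and Ribeiro [1, Sec. V-B], like Cotter et al. [3], therefore use a surrogate in the primal step of dual ascent and the true rates in the dual step.

Under a margin condition, the surrogate step approximately minimizes the true Lagrangian [1, Prop. V.1]. Given such a step, a uniform mixture of $T$ iterates violates the empirical constraints by $O(1/T)$ [1, Thm. 3]. No feasibility guarantee is given for an individual iterate, although the experiments in [1] suggest that this *primal recovery* problem is benign.

Randomized outputs are standard in this area [2], [3]. With $m$ constraints, they can be reduced to $m+1$ classifiers [3], or sparsified by approximate Carathéodory theorems whose bounds also depend on $m$ [4]. Guarantees for one predictor are known under smoothness and curvature conditions on the losses [5]. For kernel classes they are known up to a residual that vanishes when the dual function is differentiable [6]. Neither result concerns a primal step that uses surrogate constraints. Hashing makes a mixture deterministic, but leaves the hypothesis class, and the accompanying lower bounds come from atoms in the data [7].

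This paper shows that randomization remains necessary, for computational reasons, when there are no atoms, the surrogate problem is easy, and an exactly feasible classifier exists. We find the exact number of classifiers required (Theorem 1). The lower bound covers every polynomial-time method whose classifiers lie in the class. An algorithm with geometric weights attains it (Theorem 2).

The closest hardness results we know concern bisecting several groups by one hyperplane [8], sparse equilibria of Markov games [9], and three-colored simplices in Sperner colorings [10]. They do not give a threshold for rate constraints as a function of mixture size. Our reduction borrows the use of error-correcting codes in fixed-point problems from Rubinstein [11], and $\ell_1$ decoding from Candès and Tao [12]. Our algorithm adapts residual amplification from analog-to-digital conversion [13]. For $L=1$ it is the orbit averaging of [14].

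The proof has three steps. We first bound the accuracy of small mixtures when rates take finitely many values (Section III-A). We then construct a continuous map whose output is nearly discrete on every input that can be found efficiently (Section III-B). Finally, we hide this map from the sigmoid (Section III-C).

## II. A Rate-Constrained Learning Primer

Throughout, $\|\cdot\|$ is the maximum norm. We write $\operatorname{clip}_w$ for coordinatewise projection onto $[-w,w]$, and $\operatorname{clip}=\operatorname{clip}_1$. A *network* is a circuit of rational affine, minimum, and maximum gates, that is, a ReLU network.

### A. Mixtures and surrogates

Let $f_\theta$, $\theta\in\Theta$, be real-valued scores with objective risk $R(\theta)$. For group distributions $\mathfrak D_1,\dots,\mathfrak D_m$ and $\sigma(t)=1/(1+e^{-at})$, the true and surrogate rates are
$$
r_i(\theta)=\Pr_{\mathfrak D_i}[f_\theta(x)\ge0],\qquad
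\tilde r_i(\theta)=\mathbb E_{\mathfrak D_i}\,\sigma(f_\theta(x)).
$$
A *$k$-mixture* $\pi$ selects $\theta_j\in\Theta$ with probability $p_j$, for $j=1,\dots,k$. Its risk and rates are the corresponding averages. Given targets $c$ and a tolerance $\xi$, we consider
$$
P^\star=\inf_\pi R(\pi)\quad\text{subject to}\quad\|r(\pi)-c\|\le\xi, \tag{P-RCL}
$$
where the infimum is over mixtures of any size. This is the problem of [1, Sec. V-B] with an upper and a lower bound on each rate. Up to terms independent of $\theta$, its surrogate Lagrangian is
$$
\tilde{\mathcal L}(\theta,\mu)=R(\theta)+\langle\mu,\tilde r(\theta)\rangle,\qquad\mu\in\mathbb R^m.
$$

### B. Fixed-point problems

Finding a point that is approximately fixed by a polynomial-time computable self-map of a cube, with polynomial Lipschitz constant, is in PPAD [15].

For hardness we use Pure-Circuit, which is PPAD-complete [16]. An instance has $n$ nodes, each the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to the nodes subject to two rules.

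- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Lemma II.1.** *From a Pure-Circuit instance one can compute affine forms $A_1,\dots,A_n$ on $\mathbb R^n$ such that $F=(\operatorname{clip}A_w)_{w\le n}$ is $5$-Lipschitz, and every $y$ with $\|y-F(y)\|\le1/10$ yields a solution.*

*Proof.* For a NOR gate with inputs $u,v$ and output $w$, set $A_w=-\frac52(y_u+y_v+1)$. For a PURIFY gate with input $u$, give its outputs the forms $\frac52y_u\pm1$. Assign $1$ where $y_w\ge0.9$, assign $0$ where $y_w\le-0.9$, and assign $\bot$ elsewhere. Then $A_w\ge1$ forces the value $1$, and $A_w\le-1$ forces $0$. The NOR rule follows from $\|y\|\le1.1$. The two PURIFY forms differ by $2$, so one has magnitude at least $1$. Both do, with the sign of $y_u$, when $|y_u|\ge0.9$. ∎

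## III. The Limits of Primal Recovery

**Assumption 1.** For all $\theta\in\Theta$, $\|r(\theta)-\tilde r(\theta)\|\le\kappa$.

**Assumption 2.** There are $L\ge1$ and a cube $\mathcal B=b+[-L\kappa,L\kappa]^m$ with $\|c-b\|\le(L-1)\kappa$. For each $u\in\mathcal B$, some $\mu(u)$ with $\|\mu(u)\|_1\le\Delta$ has a minimizer $\theta(u)$ of $\tilde{\mathcal L}(\cdot,\mu(u))$ satisfying $\tilde r(\theta(u))=u$.

**Assumption 3.** The map $u\mapsto r(\theta(u))$ is continuous on $\mathcal B$.

Assumption 1 takes the place of the margin condition in [1], since a classifier with margin $\tau$ has bias at most $1-\sigma(\tau)$. Assumption 2 says that primal recovery succeeds for the *surrogate* problem throughout a cube, and that $c$ lies at least $\kappa$ inside this cube. Assumption 3 excludes the jumps caused by atoms. Together they guarantee a deterministic solution.

**Proposition III.1.** *Under Assumptions 1–3, some $u\in\mathcal B$ satisfies $r(\theta(u))=c$ and $R(\theta(u))\le P^\star+\Delta(\xi+2\kappa)$.*

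*Proof.* The continuous map $u\mapsto c+u-r(\theta(u))$ sends $\mathcal B$ into $c+[-\kappa,\kappa]^m\subseteq\mathcal B$. By Brouwer's theorem it has a fixed point, at which $r(\theta(u))=c$ and $\|u-c\|\le\kappa$.

Every feasible $\pi$ satisfies $\|\tilde r(\pi)-c\|\le\xi+\kappa$. Comparing its surrogate Lagrangian with that of $\theta(u)$ gives
$$
R(\theta(u))\le P^\star+\Delta\,(\xi+\kappa+\|u-c\|)\qquad\text{for every }u\in\mathcal B. \tag{1}
$$
Apply (1) at the fixed point. ∎

The main result shows how far efficient methods stay from this solution. Define
$$
e_k=\frac1{1+L+\dots+L^{k-1}}.
$$

**Theorem 1.** *Fix integers $k,L\ge1$, a rational $0<\kappa\le1/(20L)$, a slope $a>0$, and a tolerance $0<\xi<\kappa e_k$. There is a family of problems satisfying Assumptions 1–3 for which finding a feasible $k$-mixture is PPAD-complete. In this family:*

1. *each $\mathfrak D_i$ is uniform on an interval;*
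2. *the scores are ReLU networks, and $r$ is an explicitly given network, with sizes and Lipschitz constants polynomial in $m$;*
3. *$\Theta$ is a cube, $\tilde r$ is affine, and $R$ is a positive multiple of $\|\theta\|_2^2$.*

Theorem 2 attains the tolerance $\kappa e_k$ with $k$ surrogate solves and $k$ rate evaluations. We obtain the following consequence.

**Corollary 1.** *Suppose that PPAD is not solvable in polynomial time. Fix $L,\kappa$ as in Theorem 1 and $\xi>0$. Over problems satisfying Assumptions 1–3 in which $\theta(u)$ and $r$ are computable in polynomial time, the smallest mixture size for which a polynomial-time method can guarantee feasibility is*
$$
k^\star=\begin{cases}\lceil\kappa/\xi\rceil,&L=1,\\[2pt]
\big\lceil\log_L\big(1+(L-1)\kappa/\xi\big)\big\rceil,&L\ge2.\end{cases}
$$

Three quantities govern these results.

(a) *Surrogate bias.* Since $e_1=1$, the best guarantee for one classifier is $\kappa$. The classifier $\theta(c)$ achieves it without evaluating a true rate. In the worst case, feedback from the true rates therefore helps only through randomization.

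(b) *Room to move the surrogate rates.* When $L=1$, the threshold is $\kappa/k$. No efficient choice of iterates or weights then improves the $1/T$ order of [1, Thm. 3] uniformly in $m$ and $\xi$. When $L>1$, Theorem 2 gives geometric decay.

(c) *Number of constraints.* The threshold does not involve $m$. The hard instances have $m$ growing with $k$ fixed, as one expects from Carathéodory's theorem.

### A. The quantization gap

A *cell* is a closed unit cube with integer vertices contained in $[-L,L]^d$. Replacing a point by a vertex of its cell moves it by at most $1$. The vertices can be chosen so that small mixtures of them miss a target.

**Proposition III.2.** *For integers $k,L\ge1$ and $\delta>0$, there exist $d$, a rational $c^\circ\in[-(L-1),L-1]^d$, and a vertex $q(C)$ of each cell $C$ such that*
$$
\Big\|\sum_{j=1}^kp_j\,q(C_j)-c^\circ\Big\|\ge e_k-\delta
$$
*for all cells $C_1,\dots,C_k$ and all probability vectors $p$.*

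*Proof.* See Appendix A. ∎

### B. The continuity gap

Interpolating between these vertices restores continuity, but creates intermediate values that an algorithm could exploit. The next result makes most of them inaccessible. Call a number *fractional* if it lies in $(-1,1)$.

**Proposition III.3.** *Fix a rational $\beta\in(0,1)$ and an integer $D\ge1$. From a Pure-Circuit instance one can construct, in polynomial time, a multiple $B$ of $D$ and a network $\phi:[-1,1]^B\to[-1,1]^B$ with polynomial Lipschitz constant such that:*

1. *$\phi_i(x)=x_i$ whenever $|x_i|=1$;*
2. *from any rational $x$ for which $\phi(x)$ has at least $\beta B$ fractional coordinates, a solution of the instance can be computed in polynomial time.*

*Proof.* See Appendix B. ∎

By the Poincaré–Miranda theorem, $\phi$ vanishes somewhere. Nevertheless, it is PPAD-hard to make even one percent of its outputs fractional when $\beta=0.01$.

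### C. The surrogate gap

Any bounded perturbation computed by a network can be placed in the true rates without affecting the surrogate Lagrangian.

**Proposition III.4.** *Let $L\kappa\le1/20$, and let $s$ be a network with $\|s(\theta)-\theta\|\le1$ on $\Theta=[-L,L]^m$. There is a learning problem with uniform group distributions on intervals such that*
$$
r(\theta)=\tfrac12\mathbf 1+\kappa s(\theta),\qquad
\tilde r(\theta)=\tfrac12\mathbf 1+\kappa\theta,\qquad
R(\theta)=\frac{\|\theta\|_2^2}{mL^2}. \tag{2}
$$
*Its scores add $O(m)$ gates to $s$ and use two real constants depending only on $a$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Choose a rational $\delta>0$ with $\kappa(e_k-2\delta)>\xi$. Take $d,c^\circ,q$ from Proposition III.2. Apply Proposition III.3 with $D=d(2L-1)$ and $\beta=1/(2kD)$. Let $\theta\in[-L,L]^m$ consist of $B/D$ blocks of length $d$.

For each coordinate $i$ and each integer $t$ with $|t|\le L-1$, put
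$$
x_{i,t}=\operatorname{clip}\frac{\theta_i-t}{\delta},\qquad
z=\phi(x),\qquad w_i=\frac12\sum_tz_{i,t}.
$$
There are $B$ pairs $(i,t)$, as required. Let $w_C$ be the center of cell $C$. For each block $\ell$, define
$$
\bar q^{\,\ell}=\sum_Cq(C)\max\{0,1-\|w^\ell-w_C\|\},\qquad
s^\ell(\theta)=\theta^\ell+\operatorname{clip}(\bar q^{\,\ell}-\theta^\ell).
$$
The number of cells is constant, so $s$ has polynomial size and Lipschitz constant. Also $\|s(\theta)-\theta\|\le1$.

Apply Proposition III.4, with targets $\frac12\mathbf 1+\kappa c^\circ$ in every block. By (2), Assumptions 1–3 hold with
$$
b=\tfrac12\mathbf 1,\qquad\theta(u)=\frac{u-b}\kappa,\qquad
\mu(u)=-\frac{2\theta(u)}{mL^2\kappa},\qquad\Delta=\frac2{L\kappa}.
$$
An approximate fixed point of the map in Proposition III.1 gives a feasible classifier, so the problem is in PPAD.

For hardness, call a block *discrete* at $\theta$ if none of its $z_{i,t}$ is fractional. In that case $w^\ell$ is the center of a cell $C$, and $\bar q^{\,\ell}=q(C)$. We have $z_{i,t}=1$ when $t\le\theta_i-\delta$, and $z_{i,t}=-1$ when $t\ge\theta_i+\delta$. Hence $\theta^\ell$ is within $\delta$ of $C$. It follows that $\|q(C)-\theta^\ell\|\le1+\delta$, and therefore
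$$
\|s^\ell(\theta)-q(C)\|\le\delta. \tag{3}
$$

Let $\pi$ be a feasible mixture of $\theta_1,\dots,\theta_k$. Suppose that each $\theta_j$ produces fewer than $\beta B$ fractional values. Together they produce fewer than $B/(2D)$, so some block is discrete at all $k$ parameters. In that block, (2), (3), and Proposition III.2 give
$$
\|r(\pi)-c\|\ge\kappa(e_k-2\delta)>\xi,
$$
a contradiction. Thus some $\theta_j$ produces at least $\beta B$ fractional values, and Proposition III.3 extracts a solution of the Pure-Circuit instance. ∎

## IV. An Optimal Rate-Constrained Learning Algorithm

Algorithm 1 assigns each classifier the task of cancelling the error of its predecessor. Surrogate rates can move by $L\kappa$, while the error is at most $\kappa$. Each correction therefore needs only $1/L$ times the preceding weight.

> **Algorithm 1: Geometric mixture**
>
> 1. Set $p_j=e_kL^{k-j}$ for $j=1,\dots,k$, and $u_1=b+(c-b)/p_1$.
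> 2. For $j=1,\dots,k$:
>    - solve the surrogate problem to obtain $\theta_j=\theta(u_j)$;
>    - obtain an estimate $\hat r_j$ of $r(\theta_j)$;
>    - set $d_j=\operatorname{clip}_\kappa(u_j-\hat r_j)$ and $u_{j+1}=b+Ld_j$.
> 3. Return the mixture $\pi$ that selects $\theta_j$ with probability $p_j$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with any real $L\ge1$. If $\|\hat r_j-r(\theta_j)\|\le\zeta$ for all $j$, then*
$$
\|r(\pi)-c\|\le\kappa e_k+\zeta,\qquad R(\pi)\le P^\star+\Delta(\xi+4\kappa).
$$

*Proof.* We have $1-p_1=(1-e_k)/L\le1/L$. Hence $(L-1)/p_1\le L$, which gives $u_1\in\mathcal B$. The later $u_j$ lie in $\mathcal B$ by construction.

Since $\|u_j-r(\theta_j)\|\le\kappa$, the vector $d_j$ is within $\zeta$ of $u_j-r(\theta_j)$. Moreover, $p_{j+1}(u_{j+1}-b)=p_jd_j$. Thus $r(\pi)-b$ is within $\zeta$ of
$$
\sum_{j=1}^kp_j(u_j-b-d_j)=c-b-p_kd_k.
$$
The first bound follows from $p_k=e_k$.

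For the second, note that $p_1\|u_1-c\|=(1-p_1)\|c-b\|\le\kappa$. Also $\sum_{j\ge2}p_j\|u_j-c\|\le(1-p_1)\,2L\kappa\le2\kappa$. Average (1) over $j$. ∎

Estimation errors enter only once, although the residuals are repeatedly amplified. With $N$ fresh samples per group and round, Hoeffding's inequality gives $\zeta=\sqrt{\log(2mk/\delta)/(2N)}$ with probability at least $1-\delta$. This step needs no uniform convergence of the indicator losses. The loss $O(\Delta\kappa)$ in the objective has the same form as the error in [1, Prop. V.1].

## V. Applications

### A. Fair classification with logistic regression

The fairness experiment in [1] uses a logistic model. The barrier for one classifier already appears for such models, when every group is required to have the same rate.

**Theorem 3.** *Fix $L,\kappa,a$ as in Theorem 1. There is a family of logistic regression problems, with scores $x_0+\langle\theta,x\rangle$ and $\Theta=[-\frac12,\frac12]^m$, such that:*

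1. *the group distributions are non-atomic, and Assumptions 1–3 hold with $b=c=\frac12\mathbf 1$ and $\Delta=1$;*
2. *$\tilde{\mathcal L}(\cdot,\mu)$ is strongly convex whenever $\|\mu\|_1\le1$;*
3. *finding $\theta\in\Theta$ with $\|r(\theta)-c\|\le\kappa/20$ is PPAD-complete.*

*Proof.* See Appendix D. ∎

### B. Fixed points in expectation

Zhang et al. [14] avoid computing fixed points of a map $\Phi$ by finding a distribution for which $\mathbb E[\Phi(\theta)-\theta]$ is small. For $\Phi:[-1,1]^m\to[-1,1]^m$, the uniform distribution on $0,\Phi(0),\dots,\Phi^{k-1}(0)$ has error $\|\Phi^k(0)\|/k\le1/k$. This is optimal, including the constant.

**Corollary 2.** *For every fixed $k$ and $0<\epsilon<1/k$, it is PPAD-complete to find a distribution on $k$ points with $\|\mathbb E[\Phi(\theta)-\theta]\|\le\epsilon$, given a network $\Phi:[-1,1]^m\to[-1,1]^m$ with polynomial Lipschitz constant.*

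*Proof.* Take $L=1$ and $\xi=\kappa\epsilon$ in the proof of Theorem 1. Then $c^\circ=0$, and $\Phi(\theta)=\theta-s(\theta)$ maps the cube into itself. ∎

## VI. Conclusion

Continuity of the rates guarantees a feasible classifier, but does not reduce the number of classifiers that an efficient method needs in the worst case. That number is determined by the tolerance, the surrogate bias, and the range of the surrogate rates.

The lower bound concerns mixtures of members of the class, so it does not exclude derandomization outside the class as in [7]. The exact threshold is proved for network models and integer $L$. For linear scores we have proved hardness only for one classifier, within a factor of $20$ of the upper bound. Larger mixtures of linear classifiers, and the exact threshold for non-integer $L$, remain open.

## Appendix A. Proof of Proposition III.2: The Quantization Gap

**The case $L\ge2$.** Let $\Gamma=\{-L+1,-L+3,\dots,L-1\}$, a set of $L$ points. Each unit interval of $[-L,L]$ with integer endpoints has exactly one endpoint in $\Gamma$. Let $q(C)$ be the vertex of $C$ in $\Gamma^d$. Choose the coordinates of $c^\circ$ to form a rational $\delta$-net of $[-(L-1),L-1]$.

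For fixed $p$, every coordinate of the mixture belongs to $\{\sum_jp_j\gamma_j:\gamma\in\Gamma^k\}$. This set has at most $L^k$ points and contains both endpoints $\pm(L-1)$. Two consecutive points are therefore at distance at least
$$
\frac{2(L-1)}{L^k-1}=2e_k.
$$
Some coordinate of $c^\circ$ is within $\delta$ of their midpoint. The mixture misses that coordinate by at least $e_k-\delta$.

**The case $L=1$.** We use a variant of the Sperner labeling. Let $d=k^2$ and $c^\circ=0$, and divide the coordinates into $k$ sets of size $k$. A cell is specified by one sign per coordinate.

If all signs in some set $S$ are negative, choose the first such set and put $q(C)=-\mathbf 1_S$. Otherwise, let $q(C)$ equal $1$ at the first positive coordinate of each set and $0$ elsewhere. In both cases $q(C)$ is a vertex of $C$.

Consider a member of the mixture with weight at least $1/k$. Suppose first that it is $-\mathbf 1_S$. The other $k-1$ members are positive in at most $k-1$ coordinates of $S$. In a remaining coordinate, the mixture is at most $-1/k$.

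Suppose instead that it is of the second kind. The other members are negative in at most $k-1$ sets. In a remaining set, some coordinate of the mixture is at least $1/k=e_k$. ∎

## Appendix B. Proof of Proposition III.3: The Continuity Gap

Let $F:\mathbb R^n\to[-1,1]^n$ be the map of Lemma II.1. In each round we decode a point $y$ from the fractional coordinates, then push them away from the encoding of $F(y)$. If most of them remain fractional, $y$ must be nearly fixed.

**The code.** Let $\mathcal G\subseteq\{\pm1\}^n$ be a uniform 4-wise independent family, constructed in polynomial time [17]. For $v\ne0$ and uniform $g\in\mathcal G$,
$$
\mathbb E\langle g,v\rangle^2=\|v\|_2^2,\qquad\mathbb E\langle g,v\rangle^4\le3\|v\|_2^4.
$$
By the Paley–Zygmund inequality, $|\langle g,v\rangle|\ge\|v\|_2/2$ with probability at least $3/16$.

Fix an integer $Q$ with $(13/16)^Q+1/Q\le\beta/2$, and put $Z=2nQ^2$. List the vectors
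$$
\frac1Z\sum_{j=1}^Qt_jg_j,\qquad(g_j)\in\mathcal G^Q,\quad(t_j)\in\{1,\dots,Q\}^Q,
$$
with $D$ copies for each choice. Call the list $G_1,\dots,G_B$. Its length is polynomial in $n$, and
$$
\|G_i\|_1\le\frac12,\qquad\frac1B\sum_i\langle G_i,v\rangle^2\le\frac{Q^4\|v\|_2^2}{Z^2}.
$$

Suppose $|\langle g_j,v\rangle|\ge\|v\|_2/2$ for some $j$. With everything else fixed, at most one value of $t_j$ gives $|\langle G_i,v\rangle|<\|v\|_2/(4Z)$. Hence at most $\beta B/2$ indices satisfy this last inequality.

Set $\alpha=(\beta/(16Q^2))^2$. For index sets with $|I|\ge\beta B$ and $|E|\le\alpha B$, the preceding bound and Cauchy–Schwarz give
$$
\frac1B\sum_{i\in I}|\langle G_i,v\rangle|-\frac1B\sum_{i\in E}|\langle G_i,v\rangle|
\ge\Big(\frac\beta{8Z}-\frac{\sqrt\alpha\,Q^2}Z\Big)\|v\|_2
=\frac\beta{16Z}\|v\|_2. \tag{4}
$$

**The decoder.** Let $\eta=\beta/(800Z)$ and $T=\lceil n/\eta^2\rceil$. Given $x\in[-1,1]^B$, set $\omega_i=\min\{1,4(1-|x_i|)\}$. Starting from $y^0=0$, compute
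$$
y^{t+1}=y^t+\frac1B\sum_iG_i\operatorname{clip}_{\eta\omega_i}\!\big(x_i-\langle G_i,y^t\rangle\big), \tag{5}
$$
and let $y=y^T$. This is a network of polynomial size in the input $x$.

Iteration (5) is gradient descent with step $\eta$ on
$$
J(v)=\frac1B\sum_iH_i(x_i-\langle G_i,v\rangle),\qquad
H_i(0)=0,\quad H_i'(t)=\operatorname{clip}_{\omega_i}(t/\eta).
$$
The function $J$ is convex, and its gradient is $1/\eta$-Lipschitz in the Euclidean norm. Thus $J(y^t)$ is non-increasing and, for every $v$,
$$
J(y^{t+1})\le J(v)+\frac{\|y^t-v\|_2^2-\|y^{t+1}-v\|_2^2}{2\eta}.
$$
Summing over $t$ gives $J(y)\le J(v)+\eta/2$ for all $v\in[-1,1]^n$.

Since $\omega_i|t|-\eta/2\le H_i(t)\le\omega_i|t|$, the function $J_1(v)=\frac1B\sum_i\omega_i|x_i-\langle G_i,v\rangle|$ satisfies
$$
J_1(y)\le J_1(v)+\eta\qquad\text{for all }v\in[-1,1]^n. \tag{6}
$$

Each step (5) is nonexpansive in $y^t$ for the Euclidean norm. Changing $x$ to $\bar x$ moves its output by at most $\frac12(1+4\eta)\|x-\bar x\|\le\|x-\bar x\|$ in that norm. The map $x\mapsto y$ is therefore $T$-Lipschitz.

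**One round.** Define
$$
x_i'=\operatorname{clip}\frac{x_i-\langle G_i,F(y)\rangle}{\eta}. \tag{7}
$$
Because $|\langle G_i,F(y)\rangle|\le1/2$ and $\eta\le1/4$, coordinates equal to $\pm1$ are unchanged.

Let $I$ be the set of fractional coordinates of $x'$. Let $E$ be the set of coordinates that are fractional in $x$ but not in $x'$. For $i\in I$ we have $|x_i-\langle G_i,F(y)\rangle|<\eta$, so $|x_i|\le3/4$ and $\omega_i=1$. Outside $I\cup E$ we have $\omega_i=0$. With $v=y-F(y)$, the triangle inequality yields
$$
J_1(y)-J_1(F(y))\ge\frac1B\sum_{i\in I}|\langle G_i,v\rangle|-\frac1B\sum_{i\in E}|\langle G_i,v\rangle|-2\eta.
$$
The left side is at most $\eta$ by (6). If $|I|\ge\beta B$ and $|E|\le\alpha B$, then (4) gives
$$
\|y-F(y)\|\le\|v\|_2\le\frac{48Z\eta}\beta<\frac1{10}. \tag{8}
$$

**Iteration.** Let $\phi$ be the composition of $\lceil1/\alpha\rceil$ rounds (7). The number of rounds is constant, so $\phi$ has polynomial size and Lipschitz constant. Property 1 holds in every round.

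Suppose that $\phi(x)$ has at least $\beta B$ fractional coordinates. Then $|I|\ge\beta B$ in every round. The sets $E$ of different rounds are disjoint, so some round has $|E|\le\alpha B$. The point decoded in that round satisfies (8). It can be found by testing each round, and it yields a solution by Lemma II.1. ∎

## Appendix C. Proof of Proposition III.4: The Surrogate Gap

Choose $0<h_1<h_2$ with $\sigma(h_1)=0.6$ and $\sigma(h_2)=0.9$. Let $S(v)=\operatorname{clip}(100v)$, and set
$$
\nu_i=\kappa s_i(\theta),\qquad\lambda_i=\frac\kappa3\big(5\theta_i-s_i(\theta)\big).
$$
Group $i$ consists of inputs $(i,t)$ with $t$ uniform on $[0,1]$. Their scores are
$$
f_\theta(i,t)=h_1S(\tfrac12+\nu_i-t)+\frac{h_2-h_1}2\Big[S(\tfrac14+\lambda_i-t)+S(\tfrac34+\lambda_i-t)\Big].
$$
Since $|s_i|\le2L$, we have $|\lambda_i|+|\nu_i|\le13L\kappa/3<0.22$. The three ramps, each of width $0.02$, are thus disjoint, ordered, and contained in $[0,1]$. They separate plateaus of heights $h_2,h_1,-h_1,-h_2$. The score changes sign at $t=\frac12+\nu_i$, so $r_i=\frac12+\kappa s_i(\theta)$.

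When $\lambda_i=\nu_i=0$, the score is odd about $t=\frac12$, and the surrogate rate is $\frac12$. Translating a ramp only transfers length between its adjacent plateaus. The sigmoid values on the plateaus are $0.9,0.6,0.4,0.1$. Hence
$$
\tilde r_i=\tfrac12+0.3\lambda_i+0.2\nu_i+0.3\lambda_i=\tfrac12+\kappa\theta_i.
$$

For the objective, use separate inputs $(-i,t)$ with $i$ and $t$ uniform. Give them score $\theta_i/L$, label $0$, and the squared loss. This gives $R$ as in (2). ∎

## Appendix D. Proof of Theorem 3

**The instance.** Rescaling the group features reduces to $a=1$. Take $m=n$ and the forms $A_i$ of Lemma II.1, and write $y=(1-\kappa)\theta/\kappa$. A member of group $i$ draws $v$ uniformly from $[-1,1]$ and has score
$$
W(\theta_i+v)\ \text{ with probability }1-\kappa,\qquad
\gamma\,(v-A_i(y))\ \text{ with probability }\kappa,
$$
where $W,\gamma>0$ are chosen below. Both scores have the form $x_0+\langle\theta,x\rangle$ with a non-atomic $x_0$.

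For the objective, take score $\theta_i$ with $i$ uniform, an independent uniform label, and the logistic loss. Then $R(\theta)=\frac1m\sum_i\log(2\cosh(\theta_i/2))$. On $\Theta$, this function satisfies $\nabla^2R\succeq I/(5m)$ and $\|\nabla R\|_1\le1/8$.

**The rates.** Direct integration gives
$$
r(\theta)=\tfrac12\mathbf 1+\tfrac\kappa2\big(y-F(y)\big),\qquad
\tilde r(\theta)=\tfrac12\mathbf 1+\tfrac{1-\kappa}2\theta+E(\theta), \tag{9}
$$
where
$$
E_i(\theta)=\frac{1-\kappa}{2W}\log\frac{1+e^{-W(1+\theta_i)}}{1+e^{-W(1-\theta_i)}}
+\kappa\Big(\mathbb E_v\,\sigma\big(\gamma(v-A_i(y))\big)-\frac12\Big).
$$
For $W\ge1$ and $\gamma\le1$, the function $E_i$ and its partial derivatives up to order two are $O(We^{-W/2}+\gamma)$ on $\Theta$. The constant depends only on $\kappa$. Choose $W=O(\log(2m))$ and an inverse polynomial $\gamma$ so that all these quantities are at most $\kappa/(100m^2)$ in absolute value. Assumption 1 follows from (9).

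**The surrogate problem.** For $u\in\mathcal B$, the map $\theta\mapsto\frac2{1-\kappa}(u-b-E(\theta))$ is a contraction of $\Theta$. Its fixed point $\theta(u)$ is Lipschitz in $u$ and satisfies $\tilde r(\theta(u))=u$.

The Jacobian of $\tilde r$ is $\frac{1-\kappa}2I$ plus a matrix whose absolute row and column sums are at most $0.01$. Hence $\nabla R+(\mathrm D\tilde r)^\top\mu=0$ has a solution at $\theta(u)$ with $\|\mu\|_1\le(1/8)/0.46<1$.

Whenever $\|\mu\|_1\le1$, the Hessian of $\langle\mu,E\rangle$ has spectral norm at most $1/(100m)$. The surrogate Lagrangian is then strongly convex, so the stationary point $\theta(u)$ is its minimizer. This proves Assumptions 2 and 3.

**Completeness.** By (9), $\|r(\theta)-c\|\le\kappa/20$ holds exactly when $\|y-F(y)\|\le1/10$. Lemma II.1 gives hardness. Conversely, every such $y\in[-1,1]^m$ gives a solution $\theta=\kappa y/(1-\kappa)\in\Theta$, so the problem is in PPAD. ∎
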